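# Beating a Coin Flip Is Undecidable: Mixed Equilibria of Distance Preservation Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a distance preservation game (DPG), agents choose locations in the unit interval and have ideal distances to each other. Stable location profiles need not exist, but mixed equilibria always do. We study their social welfare when every ideal distance is 0 or 1 and preferences may be asymmetric. In such a game, it is an equilibrium for all agents to toss a fair coin between the two endpoints, and this gives every agent half of their ideal utility. We prove that it is undecidable whether any exact mixed equilibrium does better. This holds even under the promise that a better equilibrium, if one exists, has nearly ideal welfare. Hence no algorithm, whatever its running time, approximates the best equilibrium welfare within a constant factor below 2, and the factor 2 is tight. We also obtain a single game that has a nearly ideal equilibrium, although none of its computable or finitely supported equilibria beats the coin flip.

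## 1 Introduction

Suppose that the members of a department pick desks along a corridor every morning. Each of them wants to sit close to some colleagues and far from others. These wishes need not be mutual, so there may be no seating in which everybody stays put. The members can still settle into a stable pattern by randomizing. Which stable pattern should the department recommend, and how good can it be?

Aziz et al. [2025] introduced *distance preservation games (DPGs)* to model such situations. They showed that jump stable location profiles (pure Nash equilibria) can fail to exist, that deciding their existence is NP-complete, and that they achieve at least half of the optimal welfare when they do exist. Randomization is the standard remedy for non-existence, and every DPG has a mixed equilibrium by the theorem of Glicksberg [1952]. We ask whether one can find good mixed equilibria.

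We consider the simplest preferences. Every agent regards each other agent as a friend (ideal distance 0), as an enemy (ideal distance 1), or as irrelevant. Such a game is described by a directed graph with signs on its edges and contains no numerical data.

**Example 1.** A student $a$ wants to be close to a professor $b$, who wants to be far from $a$. A second student $c$ wants to be close to $a$. No location profile is jump stable, since $a$ follows $b$ and $b$ then leaves.

If all three agents independently choose 0 or 1 with equal probability, every location gives every agent expected utility $\frac12$. This *coin flip* is thus an equilibrium with welfare $\frac32$. A better equilibrium uses the interior of the interval. If $a$ and $c$ sit at $\frac12$ and only $b$ tosses a coin, nobody can improve and the welfare is $2$.

We will see that recognizing when such an improvement exists is as hard as the halting problem.

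**Our Contribution.** All results concern exact mixed equilibria, and the number of agents is part of the input. We call $\sum_i |M_i|$, the total number of relationships, the *ideal welfare*. Table 1 gives an overview.

We first describe what the equilibria of games with friends and enemies can express.

- Every finite system of conditions of a certain form on probability measures is solved exactly by the equilibria of such a game (Theorem 1).
- These conditions can force a polygonal curve to bend infinitely often, with its corners recording the run of a counter machine (Theorem 2).

We then turn to social welfare. Fix any rational $\delta\in(0,1)$.

- It is undecidable whether such a game has an equilibrium with at least $1-\delta$ times the ideal welfare, or whether all its equilibria give every agent exactly the utility of the coin flip (Theorem 3). The trivial 2-approximation of the best equilibrium welfare is therefore optimal among all algorithms.
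- There is one such game that has an equilibrium with at least $1-\delta$ times the ideal welfare, while every computable or finitely supported equilibrium achieves exactly half of it (Theorem 4).
- For all DPGs with rational distances, the existence of an equilibrium with welfare at least a given threshold is co-recursively enumerable (Theorem 5). The problem is thus complete for this class.

| Task for friends and enemies DPGs | Status |
|---|---|
| Find some mixed equilibrium | trivial |
| Approximate the best equilibrium welfare within 2 | trivial |
| Approximate it within $2-\delta$ | no algorithm exists |
| Decide whether it reaches a given threshold | $\Pi^0_1$-complete |
| Output an equilibrium within $2-\delta$ of the best | no computable one need exist |

*Table 1: Summary of the results.*

**Related Work.** DPGs belong to a family of games in which agents are placed on a topology, such as topological distance games [Bullinger and Suksompong, 2024]. Deligkas et al. [2026] study DPGs on finite graphs. These papers consider deterministic placements. The closest work on mixed equilibria falls into three groups.

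- In *finite games*, deciding whether some equilibrium meets a payoff guarantee is NP-complete for two players [Gilboa and Zemel, 1989] and $\exists\mathbb R$-complete for three [Garg et al., 2018]. Conitzer and Sandholm [2008] rule out polynomial-time approximation of the best equilibrium welfare unless P = NP. Like them, we combine a poor equilibrium that always exists with a good one that encodes a hard problem.
- In *continuous games* with polynomial payoffs, every equilibrium is payoff equivalent to one with bounded finite support [Dresher et al., 1950; Stein et al., 2008]. Welfare questions are then decidable [Tarski, 1951]. Other payoffs can require infinite supports [Glicksberg and Gross, 1953], and general algorithms compute approximate equilibria [e.g., Adam et al., 2021].
- *Undecidability* is known for equilibria of games of infinite duration [Ummels and Wojtczak, 2011]. Uncomputable equilibria are known for economies whose data are given by programs [Richter and Wong, 1999].

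Our games last one round, and each payoff is a sum of terms $\pm|x_i-x_j|$ plus a constant. We know of no earlier undecidability result for games of this kind. With $(x_i-x_j)^2$ in place of $|x_i-x_j|$, the same questions are decidable by the results just cited.

Two ideas in our proofs have precedents. Letting opponents punish violated constraints goes back to the reduction of linear programs to zero-sum games [Dantzig, 1951]. Polygonal trajectories that simulate machines, also with shrinking steps, appear in the theory of hybrid systems [Asarin et al., 1995; Asarin and Maler, 1998].

## 2 Model

A DPG $I=\langle N,(M_i)_{i\in N},(d_i)_{i\in N}\rangle$ has agents $N=\{1,\dots,n\}$. Agent $i$ has a relationship set $M_i\subseteq N\setminus\{i\}$ and ideal distances $d_i\colon M_i\to[0,1]$. Their utility for a location profile $A\in[0,1]^n$ is
$$u_i(A)=\sum_{j\in M_i}\Big(1-\big||A_i-A_j|-d_i(j)\big|\Big).$$
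We write $R(I)=\sum_{i\in N}|M_i|$ for the ideal welfare. It bounds the sum of the utilities from above.

### 2.1 Objectives

A *strategy* is a Borel probability measure on $[0,1]$. Its support is denoted by $\operatorname{supp}$ and is a closed set. We write $\mathbf 1_x$ for the strategy that always chooses $x$, and $\kappa=\frac12(\mathbf 1_0+\mathbf 1_1)$ for the coin flip. Agents randomize independently.

**Mixed equilibria.** A strategy profile is an *equilibrium* if no agent can increase their expected utility by jumping to some location. It is an *$\varepsilon$-equilibrium* if no agent can gain more than $\varepsilon$ in this way.

**Equilibrium welfare.** The *welfare* of a profile is the sum of the expected utilities. We denote by $EW(I)$ the largest welfare of an equilibrium. It is attained because the equilibria form a nonempty, weakly compact set.

**Computability.** A strategy is *computable* if some algorithm, given a rational $\varepsilon>0$, outputs a finitely supported rational distribution within Wasserstein distance $\varepsilon$ of it. A profile is computable if all its strategies are.

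### 2.2 Friends and Enemies DPGs

In a *friends and enemies DPG*, all ideal distances are 0 or 1. We set $s_{ij}=1$ if $d_i(j)=0$, $s_{ij}=-1$ if $d_i(j)=1$, and $s_{ij}=0$ if $j\notin M_i$. Every matrix with entries in $\{-1,0,1\}$ and zero diagonal arises in this way.

The *potential* of a strategy $\mu$ is
$$f_\mu(x)=\tfrac12-\int|x-y|\,d\mu(y).$$
If the other agents play $(\mu_j)_{j\ne i}$, the expected utility of agent $i$ at $x$ is $\frac12|M_i|+g_i(x)$, where
$$g_i=\sum_j s_{ij}f_{\mu_j}.$$
Hence a profile is an equilibrium if and only if $\operatorname{supp}\mu_i\subseteq\arg\max g_i$ for all $i$. We call $\int g_i\,d\mu_i$ the *surplus* of agent $i$. A strategy is *centered* if its mean is $\frac12$.

**Lemma 1.** *Let $\mu$ and $\nu$ be strategies.*

1. *$f_\mu$ is concave and 1-Lipschitz, and $f_\mu(0)=-f_\mu(1)$. It determines $\mu$, and $f_\mu''=-2\mu$ on $(0,1)$. Moreover, $f_\kappa=0$.*
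2. *$\int f_\mu\,d\nu=\int f_\nu\,d\mu$.*
3. *$\mu$ is centered if and only if $f_\mu\ge0$, and then $f_\mu(0)=f_\mu(1)=0$. Every concave 1-Lipschitz function that vanishes at 0 and 1 is the potential of a centered strategy.*
4. *Every measure on $(0,1)$ of mass at most $\frac12$ can be completed to a centered strategy by adding atoms at 0 and 1.*

*Proof.* If $\mu$ has mean $m$, then $f_\mu(0)=\frac12-m=-f_\mu(1)$. The right derivative of $f_\mu$ at $x<1$ is $1-2\mu([0,x])$. These facts give (1) and the first part of (3). Claim (2) is Fubini's theorem.

For the second part of (3), let $f$ be such a function. Take the strategy $\mu$ with $\mu([0,x])=(1-f'(x+))/2$ for $x<1$. Then $f_\mu-f$ is constant. The constant is 0 because the values at 0 and 1 sum to 0.

For (4), given $\sigma$, add mass $\frac12-\int(1-y)\,d\sigma$ at 0 and mass $\frac12-\int y\,d\sigma$ at 1. ∎

**Proposition 1.** *In a friends and enemies DPG, the coin flip is an equilibrium in which every surplus is 0. In every equilibrium, every surplus is nonnegative. Thus $\frac12R(I)\le EW(I)\le R(I)$.*

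*Proof.* If everybody plays $\kappa$, all $g_i$ vanish. In any profile, $g_i(0)+g_i(1)=0$, so $\max g_i\ge0$. ∎

The second statement is the mixed version of the price of anarchy bound of Aziz et al. [2025].

## 3 The Structure of Mixed Equilibria

We now show that equilibria can be programmed. Section 3.1 provides a language of conditions, and Section 3.2 uses it to describe runs of machines.

### 3.1 Systems of Conditions

Consider variables $\mu_1,\dots,\mu_p$ that range over strategies. A *form* is an expression $F=\sum_j a_jf_{\mu_j}$ with rational coefficients. A *condition* is a requirement
$$\operatorname{supp}\nu\subseteq\arg\max F,$$
where $F$ is a form and the *subject* $\nu$ is a variable or $\kappa$. A *system* is a finite set of conditions.

Since $F(0)+F(1)=0$, the condition with subject $\kappa$ is equivalent to $F\le0$ on $[0,1]$, and then $\max F=0$. Systems can therefore express inequalities and equations between forms. In particular, they can require a variable to be centered.

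A variable may be the subject of many conditions, whereas an agent has only one utility function. The next theorem shows that a game can nevertheless enforce all conditions at once.

**Theorem 1.** *Given a system, one can construct a friends and enemies DPG that has an agent for every variable and satisfies the following.*

1. *In every equilibrium, the strategies of these agents solve the system.*
2. *Every solution of the system extends to an equilibrium.*
3. *If, in an equilibrium, all forms of the system have maximum 0, then all agents have surplus 0.*

*Proof.* We first normalize the system. Multiply each form by a positive integer to make its coefficients integral. A *duplicate* of a variable $\mu$ is a new variable $\mu'$ together with the conditions $f_\mu-f_{\mu'}\le0$ and $f_{\mu'}-f_\mu\le0$. These conditions force $\mu'=\mu$.

In every original condition, replace each term $a_jf_{\mu_j}$ by $|a_j|$ terms with coefficient $\pm1$, using fresh duplicates. If the subject is a variable, replace it by a fresh duplicate as well. We obtain conditions $\operatorname{supp}\nu_\ell\subseteq\arg\max F_\ell$, where $F_\ell=\sum_ja_{\ell j}f_{\mu_j}$ and $a_{\ell j}\in\{-1,0,1\}$. A variable is now the subject of at most one condition, and it does not occur in the form of that condition.

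The game has one agent for each variable, including the duplicates. It also has one *monitor* for each condition $\ell$, whose strategy we denote by $\pi_\ell$. We choose the relationships so that
$$g_{\text{monitor }\ell}=F_\ell,\qquad g_j=\sum_\ell a_{\ell j}\,(f_{\nu_\ell}-f_{\pi_\ell})\quad\text{for each variable }\mu_j.$$
Terms with $\nu_\ell=\kappa$ vanish and require no relationship. By the normalization, each ordered pair of agents receives at most one sign, and no agent refers to themselves. So this is a friends and enemies DPG.

Consider an equilibrium. The monitors play best responses, so $\int F_\ell\,d\pi_\ell=\max F_\ell$. By Lemma 1(2), the total surplus of the variable agents is
$$\sum_j\int g_j\,d\mu_j=\sum_\ell\Big(\int F_\ell\,d\nu_\ell-\max F_\ell\Big).$$
Every term on the left is nonnegative by Proposition 1, and every term on the right is nonpositive. Hence all terms are 0. As $F_\ell$ is continuous, $\operatorname{supp}\nu_\ell\subseteq\arg\max F_\ell$, which proves (1).

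The variable agents have surplus 0, and monitor $\ell$ has surplus $\max F_\ell$. The conditions that define duplicates have maximum 0. This proves (3).

For (2), take a solution, give each duplicate the value of its original, and set $\pi_\ell=\nu_\ell$. Every monitor then plays a best response, and $g_j=0$ for every variable agent. ∎

We will also need inequalities that are required only on the support of a variable.

**Lemma 2.** *Let $F$ be a form in centered variables, and let $\beta$ be a variable. The requirement "$F\le0$ on $\operatorname{supp}\beta$" can be expressed with one auxiliary variable and three conditions. In every solution, the forms of these conditions have maximum 0.*

*Proof.* Write $F=P-Q$, where the forms $P$ and $Q$ have nonnegative coefficients. Let $L\ge1$ be an integer that bounds the sum of all these coefficients. Introduce a variable $\rho$ and require
$$Lf_\rho-P\le0,\qquad Lf_\rho-Q\le0,\qquad\operatorname{supp}\beta\subseteq\arg\max(Lf_\rho-P).$$
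The first two conditions show that all three forms have maximum 0. The third then gives $P=Lf_\rho\le Q$ on $\operatorname{supp}\beta$.

Conversely, suppose that $P\le Q$ on $\operatorname{supp}\beta$. The function $\min(P,Q)/L$ is concave and 1-Lipschitz, and it vanishes at 0 and 1. By Lemma 1(3), it equals $f_\rho$ for some strategy $\rho$. This $\rho$ satisfies the three conditions. ∎

### 3.2 Simulating Counter Machines

A *two-counter machine* has states $1,\dots,r$ and finitely many transitions. A *configuration* $c=(q,n_1,n_2)$ consists of a state and two nonnegative integers. A transition $e$ leads from a state $q$ to a state $q'$ and adds $\Delta_1,\Delta_2\in\{-1,0,1\}$ to the counters. For each counter, it may require that the counter is zero or that it is positive. It decrements only counters that it requires to be positive.

A run starts in $c_0=(1,0,0)$ and ends when no transition is enabled. We allow nondeterminism, but we assume that $c_0$ has exactly one successor $c_1$. This can be arranged by adding a dummy first step.

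**Theorem 2.** *Given a two-counter machine, one can construct a system with a distinguished variable $\tau$ such that the following hold.*

1. *If the machine has an infinite run, the system has a solution with $\tau=\mathbf 1_{1/2}$.*
2. *If a solution has $\tau\ne\kappa$, then the machine has an infinite run and some variable has infinite support. If this solution is computable, the machine has a computable infinite run.*
3. *If a solution has $\tau=\kappa$, all forms of the system have maximum 0.*

**The construction.** We represent a configuration $c=(q,n_1,n_2)$ by any positive multiple of $\hat c=(1,q,n_1,n_2)$. We write points of $\mathbb R^{12}$ as $(W^0,W^1,W^2)$ with $W^k\in\mathbb R^4$, and we let $w^k$ be the first coordinate of $W^k$. Superscripts are taken modulo 3.

For $k\in\{0,1,2\}$ and a transition $e$ as above, we define a polyhedral cone $C_{k,e}\subseteq\mathbb R^{12}$. Writing $-W^{k+1}=(\lambda,Y_0,Y_1,Y_2)$, it is given by
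$$W^{k-1}=0,\qquad\lambda\ge0,\qquad Y_0=q\lambda,\qquad 8W^k=(\lambda,\;q'\lambda,\;Y_1+\Delta_1\lambda,\;Y_2+\Delta_2\lambda).$$
In addition, we require $Y_j=0$ if $e$ needs counter $j$ to be zero, and $Y_j\ge\lambda$ if $e$ needs it to be positive. Points of $C_{k,e}$ have two properties.

- **(C1)** $(w^{k-1},w^k,w^{k+1})=(0,\lambda/8,-\lambda)$ with $\lambda\ge0$.
- **(C2)** If $-W^{k+1}$ represents a configuration $c$, then $e$ is enabled at $c$, and $W^k$ represents the resulting configuration.

The system has the variable $\tau$. It also has variables $\beta^+_{k,e,i}$ and $\beta^-_{k,e,i}$ for every $k$, every $e$, and each of the eight coordinates $i$ that belong to $W^k$ or $W^{k+1}$. Set
$$K=200r,\qquad z_0=(\hat c_0,0,0),\qquad\xi=\big(\tfrac32\hat c_0,\,-\tfrac14\hat c_1,\,2\hat c_0\big).$$
We define a curve $Z\colon[0,1]\to\mathbb R^{12}$ whose coordinates are the forms
$$Z_i=\xi_if_\tau+K\sum_{k,e}\big(f_{\beta^+_{k,e,i}}-f_{\beta^-_{k,e,i}}\big).\tag{1}$$
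The sum ranges over the pairs $(k,e)$ for which these variables exist. The system consists of the following requirements.

- **(S1)** The variable $\tau$ and all variables $\beta^\pm_{k,e,i}$ are centered.
- **(S2)** $\operatorname{supp}\tau\subseteq\arg\max f_\tau$.
- **(S3)** $Z(x)=f_\tau(x)\,z_0$ for all $x\in\operatorname{supp}\tau$.
- **(S4)** $Z(x)\in C_{k,e}$ for all $x\in\operatorname{supp}\beta^\pm_{k,e,i}$.

Requirements (S3) and (S4) consist of finitely many linear inequalities, which we express by Lemma 2.

*Proof Sketch.* By (1), the curve can bend only on the supports of the variables. If $\tau\ne\kappa$, then $\tau$ has an atom at which the curve represents $c_0$ and is pushed off course. The curve has to return to the origin at the end of the interval, so it must bend again. The signs in (C1) force the corners to visit the cones with $k=1,2,0,1,\dots$ in turn, and each corner leaves the curve off course once more.

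One block $W^k$ passes through zero at each corner without bending. Its values at the two neighboring corners are therefore proportional, so it carries a configuration from one to the other. By (C2), the machine makes a step at every second corner.

Conversely, an infinite run can be drawn with corners at $1-2^{-t-1}$. Its values shrink fast enough that the total bending is finite. The full proof is in Appendix A.1. ∎

## 4 Equilibrium Welfare

We now prove our main result.

**Theorem 3.** *Fix a rational $\delta\in(0,1)$. No algorithm distinguishes friends and enemies DPGs $I$ of the following two kinds:*

1. *$I$ has a mixed equilibrium with welfare at least $(1-\delta)R(I)$.*
2. *In every mixed equilibrium of $I$, every agent $i$ has expected utility exactly $\frac12|M_i|$.*

*Proof.* It is undecidable whether a deterministic two-counter machine halts when started with empty counters [Minsky, 1967]. Given such a machine, apply Theorem 2 and then Theorem 1 to obtain a game $I_0$.

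We add $s=\lceil R(I_0)/\delta\rceil$ *spectators*. The only relationship of a spectator is that the agent for $\tau$ is their friend. Call the resulting game $I$. Nobody cares about the spectators, so the equilibria of $I$ are the equilibria of $I_0$ combined with best responses of the spectators.

If the machine runs forever, $I_0$ has an equilibrium with $\tau=\mathbf 1_{1/2}$. The spectators then sit at $\frac12$ and have utility 1 each. The welfare is at least $s\ge(1-\delta)(s+R(I_0))=(1-\delta)R(I)$.

If the machine halts, every equilibrium has $\tau=\kappa$ by Theorem 1(1) and Theorem 2(2). All agents of $I_0$ have surplus 0 by Theorem 2(3) and Theorem 1(3). The spectators have surplus 0 because $f_\kappa=0$. ∎

In the second case, $EW(I)=\frac12R(I)$. Applying the theorem with $\delta/4$ gives the following corollary. Its factor is tight by Proposition 1.

**Corollary 1.** *For friends and enemies DPGs, it is undecidable whether some equilibrium has higher welfare than the coin flip. For no $\delta\in(0,1)$ is there an algorithm that always returns a rational number between $EW(I)/(2-\delta)$ and $EW(I)$.*

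Asymmetric preferences are essential. In a symmetric DPG, welfare optimal location profiles are jump stable [Aziz et al., 2025]. Hence $EW(I)$ equals the optimal welfare of a location profile, which is computable for rational distances.

### 4.1 Uncomputable Equilibria

One might hope that a good equilibrium can at least be described once we know that it exists. This fails already for a single game.

**Theorem 4.** *For every rational $\delta\in(0,1)$, there is a friends and enemies DPG $I$ with $EW(I)\ge(1-\delta)R(I)$ such that every equilibrium that is computable or finitely supported gives each agent $i$ expected utility exactly $\frac12|M_i|$.*

*Proof.* There is an infinite, decidable, prefix-closed set of binary strings that has no computable infinite path [Kleene, 1952]. Consider a nondeterministic program that stores a string and repeats two steps. It first appends a guessed bit, and it then stops if the string is not in this set.

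Implement this program as a two-counter machine [Minsky, 1967]. The machine has an infinite run by König's lemma. It has no computable infinite run, since the guessed bits would form a computable path.

Build $I$ from this machine as in the proof of Theorem 3. The infinite run yields $EW(I)\ge(1-\delta)R(I)$. By Theorem 2(2), a computable or finitely supported equilibrium has $\tau=\kappa$. As before, all surpluses are then 0. ∎

### 4.2 Approximate Equilibria

Finally, we determine the degree of undecidability. A problem is in $\Pi^0_1$ if its no-instances are recursively enumerable.

**Theorem 5.** *Given a DPG $I$ with rational ideal distances and a rational $v$, deciding whether $EW(I)\ge v$ is $\Pi^0_1$-complete. Hardness holds for friends and enemies DPGs.*

*Proof Sketch.* Hardness follows from the reduction for Theorem 3. For membership, we search for a grid on which no profile is both nearly stable and nearly of welfare $v$. By compactness, such a grid exists exactly when $EW(I)<v$. The full proof is in Appendix A.2. ∎

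The best welfare of an $\varepsilon$-equilibrium tends to $EW(I)$ as $\varepsilon\to0$. However, one cannot tell how small $\varepsilon$ has to be, even to obtain a rough estimate. We prove the following in Appendix A.2.

**Corollary 2.** *Fix a rational $\delta\in(0,1)$. No algorithm computes, for every friends and enemies DPG $I$, a rational $\varepsilon>0$ such that all $\varepsilon$-equilibria of $I$ have welfare at most $(2-\delta)EW(I)$.*

## 5 Conclusion

Randomization restores stability in DPGs, and with only friends and enemies a coin flip suffices. We have shown that no algorithm can tell whether a better stable outcome exists, even when the possible gain is almost a factor of 2. The same lower bounds hold for every class of games that contains ours, such as polymatrix games on $[0,1]$ with continuous piecewise linear payoffs.

Several questions remain open. Our reduction needs an unbounded number of agents, and we do not know whether two-player games with piecewise linear payoffs already have undecidable equilibrium welfare. Our games also contain indifferent agents, so the proof does not settle whether uniqueness of the equilibrium is decidable. Lastly, it would be useful to find classes of asymmetric preference graphs for which a best equilibrium always has finite support.

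## A Appendix: Omitted Proofs

### A.1 Proof of Theorem 2

We prove the three claims separately.

**Claim 1: An infinite run yields a solution with $\tau=\mathbf 1_{1/2}$.**

Let $c_0,c_1,\dots$ be the run. We first draw a curve and then choose the variables so that (1) holds.

*The curve.* Put $x_t=1-2^{-t-1}$ and $\lambda_t=\frac12\cdot4^{-t}$ for $t\ge0$. Set $Z(0)=Z(1)=0$ and $Z(x_0)=\frac12z_0$. For $t\ge1$ and $k=t\bmod3$, set
$$W^{k-1}(x_t)=0,\qquad W^k(x_t)=\lambda_t\,\hat c_{\lceil t/2\rceil},\qquad W^{k+1}(x_t)=-8\lambda_t\,\hat c_{\lceil t/2\rceil-1}.$$
Interpolate linearly on $[0,x_0]$ and on each interval $[x_t,x_{t+1}]$. For $t\ge1$, let $e_t$ be the transition that the run uses from $c_{\lceil t/2\rceil-1}$ to $c_{\lceil t/2\rceil}$. Then $Z(x_t)\in C_{k,e_t}$.

*Where the curve bends.* Let $t\ge0$ and $k=t\bmod3$. The values of $W^k$ at $x_t,x_{t+1},x_{t+2}$ are
$$\lambda_t\hat c_{\lceil t/2\rceil},\qquad0,\qquad-\tfrac12\lambda_t\hat c_{\lceil t/2\rceil}.$$
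Since $x_{t+2}-x_{t+1}=\frac12(x_{t+1}-x_t)$, the block $W^k$ does not bend at $x_{t+1}$. Thus, for $t\ge1$ and $k=t\bmod 3$, only $W^k$ and $W^{k+1}$ can bend at $x_t$.

To the left of $x_0$, the slope of $Z$ is $(\hat c_0,0,0)$. To the right, it is
$$4\big(Z(x_1)-Z(x_0)\big)=\big(-2\hat c_0,\ \tfrac12\hat c_1,\ -4\hat c_0\big).$$
So the slope changes by $-2\xi$ at $x_0$. This is also the change in the slope of $\xi f_\tau$ for $\tau=\mathbf 1_{1/2}$.

*How much it bends.* All entries of $Z(x_t)$ are at most $4^{1-t}(r+t)$ in absolute value. In particular, $Z$ is continuous at 1. Since $x_{t+1}-x_t=2^{-t-2}$, each coordinate has slope at most $24\cdot2^{-t}(r+t)$ in absolute value on $[x_t,x_{t+1}]$. If $D_{t,i}$ denotes the change in the slope of $Z_i$ at $x_t$, then
$$\sum_{t\ge1}|D_{t,i}|\le48\sum_{t\ge0}2^{-t}(r+t)=96(r+1)\le K.$$

*The variables.* For each $t\ge1$ and each $i$ with $D_{t,i}\ne0$, place mass $|D_{t,i}|/(2K)$ at $x_t$. With $k=t\bmod3$, assign this mass to $\beta^+_{k,e_t,i}$ if $D_{t,i}<0$ and to $\beta^-_{k,e_t,i}$ otherwise. Every variable receives mass at most $\frac12$. We complete it to a centered strategy by Lemma 1(4).

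The two sides of (1) are continuous, vanish at 0 and 1, and have the same second derivative on $(0,1)$. Hence they are equal.

Requirements (S1) and (S2) clearly hold, and (S3) holds because $f_\tau(\frac12)=\frac12$. The support of $\beta^\pm_{k,e,i}$ contains only points $x_t$ with $Z(x_t)\in C_{k,e}$ and possibly the endpoints, where $Z=0$. So (S4) holds as well. Lemma 2 supplies the auxiliary variables.

**Claim 2: A solution with $\tau\ne\kappa$ yields an infinite run.**

*The support of $\tau$.* By (S1) and Lemma 1, $f_\tau$ is nonnegative and not identically zero. Let $a=\max f_\tau>0$. The maximizers form a closed interval $J\subset(0,1)$. As $f_\tau$ is constant on $J$, the strategy $\tau$ has no mass in the interior of $J$. By (S2), it is concentrated on the endpoints of $J$.

If $J$ is a single point, then $\tau=\mathbf 1_{1/2}$ because $\tau$ is centered. Otherwise, the slope 0 on $J$ shows that each endpoint has mass $\frac12$, and the endpoints are symmetric about $\frac12$. In both cases, evaluating $f_\tau$ gives
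$$\tau=\tfrac12(\mathbf 1_a+\mathbf 1_{1-a}).$$

*Where the curve can bend.* Let $S_k$ be the union of the supports of all variables $\beta^\pm_{k,e,i}$ with first index $k$, again taken modulo 3. Let $S=\operatorname{supp}\tau\cup S_0\cup S_1\cup S_2$. These sets are closed. By (1) and Lemma 1(1):

- $Z$ is affine on every open interval that avoids $S$.
- $W^k$ is affine on every open interval that avoids $\operatorname{supp}\tau\cup S_k\cup S_{k-1}$.

By (S3), we have $(w^0,w^1,w^2)=(a,0,0)$ on $\operatorname{supp}\tau$. By (S4), the pattern (C1) holds on $S_k$.

Call $x\in(0,1)$ a *corner of type $k$* if $W^{k-1}(x)=0$ and $w^k(x)>0$, and if some interval $(x,x+\eta)$ with $\eta>0$ avoids $S$ and $w^{k-1}$ has negative slope on it.

*The first corner.* Let $x_0\in\operatorname{supp}\tau$. By (C1), at every point of $S_0\cup S_1\cup S_2$ the triple $(w^0,w^1,w^2)$ is zero or has a negative entry. So $x_0$ lies in none of these closed sets, and it is an isolated point of $S$.

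The $w^2$-coordinate of $\xi$ is positive, and $\tau$ has an atom at $x_0$. Hence the slope of $w^2$ strictly decreases at $x_0$. It is therefore negative on the right or positive on the left. Reflecting all variables by $x\mapsto1-x$ maps solutions to solutions, so we may assume that it is negative on the right. Then $x_0$ is a corner of type 0, and $W^0(x_0)=a\hat c_0$.

*The next corner.* Let $x_t$ be a corner of type $k$, and let $x_{t+1}$ be the smallest point of $S\cup\{1\}$ that exceeds $x_t$. The curve is affine on $[x_t,x_{t+1}]$, so
$$w^{k-1}(x_{t+1})<0.$$
As $Z(1)=0$, we have $x_{t+1}<1$ and hence $x_{t+1}\in S$. The coordinate $w^{k-1}$ is nonnegative on $\operatorname{supp}\tau\cup S_k\cup S_{k-1}$. Thus $x_{t+1}$ lies in $S_{k+1}$, and some neighborhood $U$ of $x_{t+1}$ avoids $\operatorname{supp}\tau\cup S_k\cup S_{k-1}$.

Applying the definition of the cones with index $k+1$, we get $W^k(x_{t+1})=0$ and
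$$w^{k+1}(x_{t+1})=-\tfrac18\,w^{k-1}(x_{t+1})>0.$$
We may take $U$ to be an open interval, and then $W^k$ is affine on $U$. The slope of $w^k$ on $U$ is negative, because $w^k$ falls linearly from $w^k(x_t)>0$ to 0 on $[x_t,x_{t+1}]$.

In particular, $w^k<0$ at all points of $U$ to the right of $x_{t+1}$. These points are not in $S_{k+1}$, where $W^k$ vanishes, so they are not in $S$. Therefore $x_{t+1}$ is a corner of type $k+1$.

By induction, there are corners $x_0<x_1<\cdots$ in $S$, where $x_t$ has type $t\bmod3$. Since there are finitely many variables, one of them has infinite support.

*The run.* Let $k=t\bmod3$. We have shown that $W^k$ is affine on $[x_t,x_{t+1}]$, on $[x_{t+1},x_{t+2}]$, and near $x_{t+1}$, where it vanishes. Hence
$$-W^k(x_{t+2})=\frac{x_{t+2}-x_{t+1}}{x_{t+1}-x_t}\,W^k(x_t).$$
Suppose that $W^k(x_t)$ represents a configuration $c$. Then so does $-W^k(x_{t+2})=-W^{(k+2)+1}(x_{t+2})$. As $x_{t+2}\in S_{k+2}$, we have $Z(x_{t+2})\in C_{k+2,e}$ for some transition $e$. By (C2), $e$ is enabled at $c$, and $W^{k+2}(x_{t+2})$ represents the resulting configuration.

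Since $W^0(x_0)$ represents $c_0$, the corners $x_0,x_2,x_4,\dots$ carry an infinite run.

*Computability.* Suppose that the solution is computable. Then $f_\tau$ and $Z$ are computable functions, also after the reflection. So $a=\max f_\tau$ and $x_0\in\{a,1-a\}$ are computable reals.

Let $L$ be an integer Lipschitz constant for the coordinates of $Z$, which we can read off from (1). Given $x_t$, put $k=t\bmod3$ and $y=x_t+w^k(x_t)/L$. Since $w^k(x_{t+1})=0$, we have $x_t<y\le x_{t+1}$. The function $w^k$ is affine and strictly decreasing on $[x_t,x_{t+1}]$, so
$$x_{t+1}=x_t+\frac{w^k(x_t)\,(y-x_t)}{w^k(x_t)-w^k(y)}.$$
The denominator is nonzero, so the corners are uniformly computable. For even $t$, the vector $W^k(x_t)/w^k(x_t)$ is the integer vector $\hat c$ of the corresponding configuration. We obtain it exactly by approximating and rounding. Thus the run is computable.

**Claim 3: If $\tau=\kappa$, all forms have maximum 0.**

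The form of (S2) is then $f_\kappa=0$. Every other condition has subject $\kappa$ or comes from Lemma 2. ∎

### A.2 Proofs of Theorem 5 and Corollary 2

Fix $I$ and $v$. For a positive integer $h$, call a profile *$h$-good* if it has the following properties:

- All strategies are supported on the grid $\{0,\frac1h,\dots,1\}$.
- No agent gains more than $2n/h$ by jumping to a grid point.
- The welfare is at least $v-n^2/h$.

The existence of an $h$-good profile is a sentence in the first-order theory of the reals. It is therefore decidable [Tarski, 1951].

Suppose that $EW(I)\ge v$. Take a best equilibrium and round every location down to the grid. Each distance changes by at most $1/h$. Each expected utility, before or after a jump to a grid point, thus changes by at most $n/h$. So an $h$-good profile exists for every $h$.

Conversely, an $h$-good profile is a $(3n/h)$-equilibrium, because every location is within $1/h$ of the grid. If $h$-good profiles exist for all $h$, a subsequence of them converges weakly. Utilities are continuous, so the limit is an equilibrium with welfare at least $v$.

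*Proof of Theorem 5.* We have shown that $EW(I)<v$ if and only if there is an $h$ for which no $h$-good profile exists. This gives membership in $\Pi^0_1$.

Non-halting of deterministic two-counter machines is $\Pi^0_1$-complete. The reduction for Theorem 3, with $\delta=\frac14$ and $v=\frac34R(I)$, reduces it to our problem. ∎

*Proof of Corollary 2.* Suppose that such an algorithm exists. We use it to distinguish the two cases of Theorem 3 for the parameter $\delta/4$, on games with $R(I)>0$.

Given $I$, compute $\varepsilon$ and set $v=(1-\frac\delta4)R(I)$. Choose $h$ with $3n/h\le\varepsilon$ and $n^2/h<\frac\delta4R(I)$. In the first case, an $h$-good profile exists. In the second case, such a profile would be an $\varepsilon$-equilibrium with welfare above
$$\big(1-\tfrac\delta2\big)R(I)=(2-\delta)EW(I),$$
so none exists. Testing for an $h$-good profile thus distinguishes the two cases, which contradicts Theorem 3. ∎
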